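# Diffusion Sampling of Random Constraint Satisfaction Problems up to the Reconstruction Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Solutions of a random constraint satisfaction problem are conjectured to be easy to sample up to the reconstruction threshold. Masked and Gaussian diffusion are predicted to stop short of it, and it has been open whether another forward process can close the gap. We answer this for random $k$-NAE-SAT with large $k$, where the threshold is about $2^{k-1}\log k/k$ clauses per variable. Using the sufficient-statistic view of diffusion of Chandra et al. (2025), we treat all processes that noise tokens independently at once. With a local denoiser, each has an ELBO gap linear in the number of variables beyond density $10\cdot2^k\sqrt{\log k}/k$. We then give a diffusion that removes constraints one at a time. Its total ELBO gap stays bounded up to the reconstruction threshold, and it yields a polynomial-time sampler with vanishing total variation error. The same algorithm samples sparse max-$k$-XORSAT Gibbs measures up to reconstruction for every $k\ge3$.

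## 1 Introduction

Random constraint satisfaction problems (CSPs) test discrete generative models on a target that is known exactly. Their solutions are predicted to split into clusters at the *reconstruction threshold* $\alpha_{\rm rec}$, which is conjectured to be the limit of efficient sampling (Krzakala et al., 2007). A diffusion model for such a target has three familiar choices of forward process:

1. **Discrete:** mask or substitute tokens.
2. **Gaussian:** add noise to token embeddings.
3. **Simplicial:** diffuse each token on the simplex.

Ghio et al. (2024) predict that masked and Gaussian diffusion fail strictly below $\alpha_{\rm rec}$, with NAE-SAT as one of their examples. This leaves two questions. Can a better choice of token noise reach the threshold? Can any diffusion?

Chandra et al. (2025) show that the three choices are views of one population process. Their ELBOs are comparable, and their denoisers see noisy tokens only through one sufficient statistic. Each denoiser multiplies local evidence by a "hollow" prediction made from the other positions. We use this view to answer the first question, and a different forward process to answer the second.

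- **No token noise suffices.** We bound the ELBO of every token-wise diffusion with a local denoiser through the law of its sufficient statistic. On $k$-NAE-SAT, all of them miss $\alpha_{\rm rec}$ by a factor of order at least $\sqrt{\log k}$ (Thm. 4.2).
- **Noising the constraints suffices.** We let the forward process delete constraints one at a time. The ELBO gap is then $O(1)$ below $\alpha_{\rm rec}$, under a spectral condition (Thm. 5.1).
- **Sampling reaches the threshold.** The condition holds for $k$-NAE-SAT with large $k$ and for max-$k$-XORSAT with any $k\ge3$ (Cor. 5.2).

## 2 Related work

**Sampling random CSPs.** The closest algorithm is that of Efthymiou (2022), which also inserts constraints one at a time and is analysed by planting. It repairs the sample by propagating disagreements, and reaches density about $2^{k-1}/k^2$ for NAE-SAT. Chen et al. (2025) reach $2^k/\mathrm{poly}(k)$ for $k$-SAT. Jordan et al. (2026) reach the reconstruction threshold for sparse max-LINSAT with a quantum algorithm, and note that they know of no matching classical theorem. Cor. 5.2 gives one for the binary Erdős–Rényi ensemble. For recent progress on the Potts model, which is outside our class, see arXiv:2612.45123 and its references.

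**Thresholds of diffusion samplers.** Montanari et al. (2007), Ghio et al. (2024) and Bhatt et al. (2026) study masking or Gaussian noise on CSPs. Coja-Oghlan (2017) proves that decimation guided by belief propagation fails on $k$-SAT at density $O(2^k/k)$. Our lower bound is uniform over forward processes. El Alaoui et al. (2023, Remark 2.2) suggest that letting the disorder evolve in time might avoid such obstructions. Sec. 5 carries this out for sparse models.

**Borrowed techniques.** Our potential is the Bethe functional (Coja-Oghlan et al., 2018), used as in the area and potential arguments of coding theory (Méasson et al., 2008; Kumar et al., 2014). Our path weights are those of annealed importance sampling (Neal, 2001; Del Moral et al., 2006). Davies et al. (2026) use rejection on path space for a dense spin glass. Linearizing a tree recursion is standard in reconstruction (Sly, 2011).

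## 3 Background and motivation

### 3.1 Random CSPs

Fix $k\ge3$ and a law $\Psi$ on finitely many functions $\psi:\{\pm1\}^k\to[0,\infty)$. We identify $\psi$ with its multilinear extension $\sum_I\hat\psi(I)\prod_{i\in I}m_i$ and make two assumptions.

- *Symmetry:* $\Psi$ is invariant under permuting the arguments and under negating any one of them.
- *Balance:* $\hat\psi(\emptyset)=1$ and $\hat\psi(\{i\})=0$ for all $i$.

Then $\mathbb E\psi\equiv1$, and $\mathbb E\hat\psi(I)\hat\psi(I')=0$ for $I\ne I'$. Write $c_s=\mathbb E\hat\psi(I)^2\le1$ for $|I|=s$.

An instance $G$ has $n$ variables and $M=\lfloor\alpha n\rfloor$ independent constraints $(e_j,\psi_j)$. Here $e_j$ is a uniform tuple of $k$ distinct variables and $\psi_j\sim\Psi$. Put
$$\pi_j(x)=2^{-n}\prod_{i\le j}\psi_i(x_{e_i}),\qquad Z=\sum_x\pi_M(x),\qquad\mu_G=\pi_M/Z.$$
The goal is to sample from $\mu_G$. Our two examples are the following.

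- **NAE-SAT.** A clause requires that $k$ randomly signed literals are not all equal, and $\psi$ is its indicator divided by $1-2^{1-k}$. Then $c_s=(2^{k-1}-1)^{-2}$ for even $s\ge2$ and $c_s=0$ for odd $s$.
- **Max-XORSAT** at inverse temperature $\beta$. Here $\psi(\sigma)=1\pm\tanh(\beta)\,\sigma_1\cdots\sigma_k$ with a uniform sign, so $c_2=0$.

**Planting.** Under the planted law $\mathbb P^*$, $x$ is uniform, the tuples are uniform and independent of $x$, and $\psi_j$ has law $\psi(x_{e_j})\Psi(d\psi)$. Then $G$ has density $Z$ with respect to the original law $\mathbb P$, and $x\sim\mu_G$ given $G$.

**Channels.** A noisy observation of a uniform bit has a sufficient statistic, the posterior mean $m\in[-1,1]$. We identify a channel with the law $\nu$ of $m$. We write $\chi(\nu)=\mathbb Em^2$, and $H(\nu)$ for the conditional entropy of the bit. The useless and perfect channels are $\bot$ and $\top$, and $W*V$ combines two conditionally independent observations. We write $\nu\preceq\nu'$ if $\nu$ can be simulated from $\nu'$. By Blackwell's theorem, this is the convex order on the laws of $m$.

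**Reconstruction.** Let $d=k\alpha$. The channel $\mathsf C\nu$ places its input bit in $\mathrm{Poisson}(d)$ planted constraints, each with $k-1$ fresh uniform bits. It outputs the functions $\psi$ and a $\nu$-observation of each fresh bit. It is increasing in both $\nu$ and $\alpha$. Define
$$\alpha_{\rm rec}=\sup\{\alpha:\chi(\mathsf C^R\top)\to0\text{ as }R\to\infty\},\qquad D=(k-1)d,\qquad\kappa=Dc_2.$$
For NAE-SAT, $\alpha_{\rm rec}=(1+o_k(1))\,2^{k-1}\log k/k$ (Montanari et al., 2011).

### 3.2 Comparing diffusion models

Given $G$, a diffusion model has a forward path law $p$, started from $\mu_G$, and a generative path law $q$. We score it by
$$\mathrm{gap}(G)=\mathrm{KL}(p\,\|\,q).$$
This equals the expected negative ELBO minus the entropy of $\mu_G$, so it is comparable across state spaces.

A diffusion is **token-wise** if it applies one Markov chain $x_i=y_i^0\to y_i^1\to\dots\to y_i^T$, not depending on $G$, independently to every variable. The state spaces are arbitrary, and both the chain and $T$ may depend on $n$. By appending a step, we take $y^T$ to be constant.

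Its denoiser has **radius $R$** if $q(y^{t-1}\mid y^t,G)$ is a product over variables whose $i$th factor sees only the constraints and noisy tokens within distance $R$ of $i$. This covers depth-$R$ message-passing networks of any width.

## 4 Unifying token-wise diffusions

### 4.1 Unification result

Let $f(\nu_1,\dots,\nu_k)=\mathbb E[(\psi\log\psi)(m_1,\dots,m_k)]$, with $\psi\sim\Psi$ and $m_i\sim\nu_i$ independent. We extend $f$ multilinearly to signed measures. Define
$$\Phi(W,\nu)=H(W*\mathsf C\nu)+d\,f(\top,\nu,\dots,\nu)-(k-1)\alpha f(\nu,\dots,\nu).$$

**Proposition 4.1.** *(Proof in App. A.1)* Consider a token-wise diffusion with a denoiser of radius $o(\log n)$. There are increasing sequences of channels $(W_{(j)})$ and $(\nu_j)$, with $\nu_0=\bot$, $\nu_{j+1}=W_{(j)}*\mathsf C\nu_j$ and last term $\nu_J=\top$, such that
$$\mathbb E^*\mathrm{gap}\ \ge\ n\sum_{j<J}\big[\Phi(W_{(j)},\nu_{j+1})-\Phi(W_{(j)},\nu_j)\big]-\mathbb E^*\log Z-o(n).$$

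The modality enters only through the laws $W_{(j)}$ of its sufficient statistic.

### 4.2 Application: a barrier shared by all modalities

**Theorem 4.2.** *(Proof in App. A.2)* Consider $k$-NAE-SAT with $k$ sufficiently large and
$$10\cdot2^k\sqrt{\log k}/k\le\alpha<\alpha_{\rm rec}.$$
Every token-wise diffusion with a denoiser of radius $o(\log n)$ has $\mathbb E^*\mathrm{gap}\ge n/k^2$ for all large $n$.

*Proof idea:* Each term in Prop. 4.1 is nonnegative, so a small gap requires that $\nu_j$ improve gradually. Once errors are rare, however, the clauses supported by a variable can overrule its noisy token. This forces a jump in $\nu_j$, whatever the token noise is.

## 5 Diffusing the constraints

### 5.1 Sampling result

Our forward process deletes the constraints in the order $M,\dots,1$. After deleting constraint $j$, it resamples a set $U_j$ of nearby variables from $\pi_{j-1}$, conditionally on the others.

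**The region $U_j$.** We grow a forest whose nodes are labelled by variables, using only the first $j-1$ constraints. Its $k$ roots are labelled by $e_j$, and nodes are visited in breadth-first order.

- A node is *opened* if its depth is below $R$ and no other node created so far has its label. We then attach every unused constraint containing that label, each with $k-1$ child nodes.
- Otherwise the node is *pinned*.

Let $U_j$ be the set of labels of opened nodes. Once a variable is opened, all its constraints are used, so it never labels another node. Hence $\pi_{j-1}$, conditioned on the variables outside $U_j$, is a product of $k$ tree measures with fixed values at the pinned nodes. Adding constraint $j$ joins them into one tree. Exact marginals and samples therefore cost $O(n)$ arithmetic operations.

> **Algorithm 1: constraint diffusion**
>
> 1. Draw $x^0$ uniformly from $\{\pm1\}^n$.
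> 2. For $j=1,\dots,M$:
>    - **Predict:** compute the means $m_1,\dots,m_k$ of the variables $e_j$ under $\pi_{j-1}$, given $x^{j-1}$ outside $U_j$.
>    - **Weight:** set $w_j=\psi_j(m_1,\dots,m_k)$. If $w_j=0$, stop with weight $0$.
>    - **Update:** obtain $x^j$ by resampling $U_j$ from $\pi_j$, given $x^{j-1}$ outside $U_j$.
> 3. Return $x^M$ and its weight $\bar w=w_1\cdots w_M$.

The update is a hollow prediction multiplied by the evidence $\psi_j$. It is also a large-population limit. Make $\zeta$ copies of $x^{j-1}$, mutate each with the forward kernel, and select one with fitness $\psi_j$. As $\zeta\to\infty$, the selected copy has the law of $x^j$ and the mean fitness tends to $w_j$.

**Theorem 5.1.** *(Proof in App. A.3)* Let $\Psi$ be symmetric and balanced, and let $\alpha<\alpha_{\rm rec}$.

(a) Algorithm 1 satisfies $\lim_{R\to\infty}\limsup_{n\to\infty}\mathbb E^*\mathrm{gap}/n=0$.

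(b) If $D\kappa^2<1$, then for a suitable $R=\Theta(\log n)$,
$$\mathbb E^*\mathrm{gap}+\mathbb E^*\log Z=O(1).$$
Both terms are nonnegative. If $c_2=0$, their sum is $O(n^{-1/2})$.

(c) In the setting of (b), repeat Algorithm 1 up to $n^2$ times, accepting each run with probability $\min(1,\bar w/n)$. Output the first accepted sample, or any assignment if there is none. This takes $O(n^4)$ arithmetic operations, and the output law $\hat\mu_G$ has $\mathbb E^*\mathrm{TV}(\hat\mu_G,\mu_G)=O(1/\log n)$.

*Proof idea:* The nodes at depth $r$ are a population of about $D^r$ noisy descendants of a root. As in the Gaussian limit of Chandra et al., only the leading eigenvalue matters at long times, and the information about the root decays like $\kappa^r$. By balance, a step costs the *square* of this information, so we need $\kappa^R\approx n^{-1/2}$.

When $D\kappa>1$, this takes more than $\sqrt n$ descendants, and lineages meet. We show that pinning the meeting points is no worse, up to a constant factor, than pinning a sparse independent set of nodes.

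### 5.2 Application: sampling NAE-SAT and max-XORSAT

The next result concerns the original, unplanted instances. Set $\mathrm{TV}=1$ when $Z=0$.

**Corollary 5.2.** *(Proof in App. A.4)*

(a) For $k$-NAE-SAT with $k$ sufficiently large and every $\alpha<\alpha_{\rm rec}$, the sampler of Thm. 5.1(c) has $\mathbb E\,\mathrm{TV}(\hat\mu_G,\mu_G)\to0$.

(b) For max-$k$-XORSAT with any $k\ge3$, any $\beta$ and every $\alpha<\alpha_{\rm rec}$, one run of Algorithm 1 has expected total variation error $O(n^{-1/4})$.

## 6 Conclusion

On random NAE-SAT with large clauses, no token noise lets a local denoiser attain the optimal ELBO near the reconstruction threshold. A process that noises the constraints attains it and gives an efficient sampler.

Several questions remain. Thm. 4.2 bounds the training objective rather than the total variation error, and we do not claim that $\sqrt{\log k}$ is tight. The condition $D\kappa^2<1$ can fail below $\alpha_{\rm rec}$ for small clauses. Our assumptions also exclude $k$-SAT and graph colouring.

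## References

- Bhatt, Gupta, Kolossov, Montanari (2026). Generating from discrete distributions using diffusions: insights from random constraint satisfaction problems. arXiv:2603.20589.
- Chandra, Li, Amin, Ali, Rollins, Ober, Raghu,Ander Wilson (2025). A unification of discrete, Gaussian, and simplicial diffusion. arXiv:2512.15923.
- Chen, Lonkar, Wang, Yang, Yin (2025). Counting random $k$-SAT near the satisfiability threshold. *STOC*.
- Coja-Oghlan (2017). Belief propagation guided decimation fails on random formulas. *J. ACM*.
- Coja-Oghlan, Kapetanopoulos, Müller (2020). The replica symmetric phase of random constraint satisfaction problems. *Combin. Probab. Comput.*
- Coja-Oghlan, Krzakala, Perkins, Zdeborová (2018). Information-theoretic thresholds from the cavity method. *Adv. Math.*
- Davies, Lee, Sandhu, Shi (2026). Potential Hessian ascent III. arXiv:2605.03718.
- Del Moral, Doucet, Jasra (2006). Sequential Monte Carlo samplers. *J. R. Stat. Soc. B*.
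- Efthymiou (2022). On sampling symmetric Gibbs distributions on sparse random graphs and hypergraphs. *ICALP*.
- El Alaoui, Montanari, Sellke (2023). Sampling from mean-field Gibbs measures via diffusion processes. arXiv:2310.08912.
- Ghio, Dandi, Krzakala, Zdeborová (2024). Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. *PNAS*.
- Jordan, Nguyen, Zhou (2026). Regev's reduction reaches reconstruction. arXiv:2611.10283.
- Krzakala, Montanari, Ricci-Tersenghi, Semerjian, Zdeborová (2007). Gibbs states and the set of solutions of random constraint satisfaction problems. *PNAS*.
- Kumar, Young, Macris, Pfister (2014). Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels. *IEEE Trans. Inf. Theory*.
- Méasson, Montanari, Urbanke (2008). Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. *IEEE Trans. Inf. Theory*.
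- Montanari, Restrepo, Tetali (2011). Reconstruction and clustering in random constraint satisfaction problems. *SIAM J. Discrete Math.*
- Montanari, Ricci-Tersenghi, Semerjian (2007). Solving constraint satisfaction problems through belief propagation-guided decimation. *Allerton*.
- Neal (2001). Annealed importance sampling. *Stat. Comput.*
- Sly (2011). Reconstruction for the Potts model. *Ann. Probab.*
- *Sampling from the antiferromagnetic Potts model via masked diffusions and belief propagation.* arXiv:2612.45123.

## A Theoretical results

Constants $C$ do not depend on $n$.

### A.1 Proof of Proposition 4.1

**Part 1. Reduction to sufficient statistics.** The usual ELBO decomposition reads
$$\mathbb E^*\mathrm{gap}=\sum_{i,t}\mathbb E^*\mathrm{KL}\big(p(y_i^{t-1}\mid y_i^t,x_i)\,\big\|\,q(y_i^{t-1}\mid y^t,G)\big)-H(x\mid G).$$
Since $\mu_G=\pi_M/Z$,
$$H(x\mid G)=n\log2-Mf(\top,\dots,\top)+\mathbb E^*\log Z.\tag{1}$$
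The $(i,t)$ term is at least $I(x_i;y_i^{t-1}\mid\text{view of }i\text{ at time }t)$.

If $V$ is an observation of $x_i$ that is conditionally independent of its chain, then $I(x_i;y_i^{t-1}\mid y_i^t,V)$ decreases as $V$ improves, by the chain rule. So for every neighbourhood shape, these informations sum over $t$ to at most $\log2$.

The shape is independent of $x$. For $R=o(\log n)$ it is within $o(1)$ in total variation of the depth-$R$ Poisson tree. We may therefore replace it by that tree, with an error $o(1)$ that is uniform over chains.

Let $W_t$ be the channel $x_i\mapsto y_i^t$, and assume $R\ge1$. On the tree, the view without $y^t_i$ is the channel $V_t^R$, where $V_t^0=\bot$ and $V_t^{r+1}=\mathsf C(W_t*V_t^r)$. The information at time $t$ is
$$I_t=H(W_t*V_t^R)-H(W_{t-1}*V_t^R).$$

**Part 2. Telescoping.** Let $(W_{(j)})$ list each of $W_T,\dots,W_1$ exactly $R$ times, followed by $W_0=\top$. This sequence increases, and by induction so does $(\nu_j)$.

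Let $\nu^{(t)}$ be the iterate at the end of block $t$. Then $\mathsf C\nu^{(t)}\succeq V_t^R$, so
$$I_t\ge\Phi(W_t,\nu^{(t)})-\Phi(W_{t-1},\nu^{(t)}).$$
Balance gives $\Phi(\bot,\bot)=\log2$, and $\Phi(\top,\top)=\alpha f(\top,\dots,\top)$. Summing the changes of $\Phi$ along the sequence gives
$$\sum_tI_t\ge\log2-\alpha f(\top,\dots,\top)+\sum_j\big[\Phi(W_{(j)},\nu_{j+1})-\Phi(W_{(j)},\nu_j)\big].$$
Combine this with (1). $\square$

### A.2 Proof of Theorem 4.2

For large $k$ and $\alpha<\alpha_{\rm rec}$,
$$D\kappa^2=D^3c_2^2=O(2^{-k}k^3\log^3k)<1.\tag{2}$$
So $\mathbb E^*\log Z=O(1)$ by Thm. 5.1(b). It suffices to show that the sum in Prop. 4.1 is at least $2/k^2$. Put
$$\gamma=\frac{d}{2^{k-1}-1}\in\big[20\sqrt{\log k},\,2\log k\big],\qquad\theta(\nu)=\frac k2\,(1-\chi(\nu)).$$
The best guess of a bit from $\nu$ errs with probability $(1-\mathbb E|m|)/2$, which lies between $\theta(\nu)/(2k)$ and $\theta(\nu)/k$.

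**Part 1. The derivative of $\Phi$.** Let $\Delta=\nu'-\nu$ and $\nu_s=\nu+s\Delta$. We claim that
$$\frac{\partial}{\partial s}\Phi(W,\nu_s)=D\,f\big(W*\mathsf C\nu_s-\nu_s,\ \Delta,\ \nu_s,\dots,\nu_s\big).\tag{3}$$

Let $\Lambda$ be the likelihood ratio of the observations of $W*\mathsf C\nu_s$ against a reference law in which the $\psi$'s are drawn from $\Psi$ independently of everything else. If the input bit is also revealed, the divergence between the two laws is $d\,f(\top,\nu_s,\dots,\nu_s)$. The chain rule gives
$$d\,f(\top,\nu_s,\dots,\nu_s)=\mathbb E_{\rm ref}[\Lambda\log\Lambda]+H(W)-H(W*\mathsf C\nu_s).$$
Thus $\Phi(W,\nu_s)=H(W)+\mathbb E_{\rm ref}[\Lambda\log\Lambda]-(k-1)\alpha f(\nu_s,\dots,\nu_s)$.

Adding one constraint multiplies $\Lambda$ by $\psi(m_1,\dots,m_k)$, where $m_1$ is the current posterior mean of the input. Under $\Lambda\cdot\mathbb P_{\rm ref}$, the law of $m_1$ is $W*\mathsf C\nu_s$. Since $\mathbb E\psi\equiv1$, the added constraint raises $\mathbb E_{\rm ref}[\Lambda\log\Lambda]$ by $f(W*\mathsf C\nu_s,\delta_{m_2},\dots,\delta_{m_k})$.

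Now differentiate the series over the Poisson number $N$ of constraints. This is allowed because the $N$th integrand, averaged over the $\psi$'s, is $O(N)$. As $\Delta$ has total mass zero, the derivative of $\mathbb E_{\rm ref}[\Lambda\log\Lambda]$ is $D\,f(W*\mathsf C\nu_s,\Delta,\nu_s,\dots,\nu_s)$. Differentiating the last term of $\Phi$ gives (3).

**Part 2. The cost of a step.** Condition on the signs and on $m_3,\dots,m_k$, and absorb the signs into the $m_i$. The unnormalized clause is
$$g=1-A\,\frac{(1+m_1)(1+m_2)}4-A'\,\frac{(1-m_1)(1-m_2)}4,$$
where $A=\prod_{i\ge3}\frac{1+m_i}2$ and $A'=\prod_{i\ge3}\frac{1-m_i}2$. On $(-1,1)^2$ we have $0<g\le1$. Since $g$ is affine in each variable,
$$\partial_1^2\partial_2^2(g\log g)=\frac{2(g\,\partial_1\partial_2g-\partial_1g\,\partial_2g)^2}{g^3}=\frac{(A+A'-AA')^2}{8g^3}\ge\frac{A^2}8.$$

Let $\Delta_1,\Delta_2$ be increments in the convex order. If $h$ is continuous on $[-1,1]^2$ and $\partial_1^2\partial_2^2h\ge0$ inside, then $\iint h\,d\Delta_1d\Delta_2\ge0$. To see this, apply the convex order in each variable to $h((1-\eta)\,\cdot)$ and let $\eta\to0$.

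Take $h=g\log g-A^2m_1^2m_2^2/32$. Passing from $g$ to $\psi$ multiplies $g\log g$ by a constant above one and adds a multilinear term, which integrates to zero. If $m_3,\dots,m_k\sim\nu$, then $\mathbb EA^2=2^{2-k}(1-\theta(\nu)/k)^{k-2}$. So if $\Delta_i$ lowers $\theta$ by $b_i$,
$$f(\Delta_1,\Delta_2,\nu,\dots,\nu)\ge2^{-k-1}k^{-2}\,(1-\theta(\nu))_+\,b_1b_2.$$

Apply (3) with $W=W_{(j)}$, $\nu=\nu_j$ and $\nu'=\nu_{j+1}$, noting that $W*\mathsf C\nu_s\succeq\nu'\succeq\nu_s$. Writing $\theta_j=\theta(\nu_j)$, we get for large $k$
$$\Phi(W_{(j)},\nu_{j+1})-\Phi(W_{(j)},\nu_j)\ge\frac\gamma{5k}\int_{\theta_{j+1}}^{\theta_j}(u-\theta_{j+1})(1-u)_+\,du.\tag{4}$$

**Part 3. The token channel becomes accurate first.** Suppose $\theta(\nu)\ge\gamma$. In the notation of Lem. A.1,
$$d(u+v)\le dc_2(1+\chi(\nu))^{k-1}\le2\gamma e^{-\gamma/2}.$$
By that lemma, the two output laws of $\mathsf C\nu$ are within $1/2$ in total variation. So $\mathsf C\nu$ can be simulated from a channel that erases with probability $1/2$, and $\theta(W*\mathsf C\nu)\ge\theta(W)/2$.

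We have $\theta_0=k/2>\gamma$. Apply the last inequality at the first step where $\theta_j$ falls below $\gamma$. Since $(W_{(j)})$ increases,
$$\theta_j<\gamma\quad\Longrightarrow\quad\theta(W_{(j)})<2\gamma.\tag{5}$$

**Part 4. A jump is forced.** Let $\theta_*=e^{-\gamma/100}$ and suppose $\theta_j\le\theta_*$. In $\mathsf C\nu_j$, guess every fresh bit. Say a clause *votes for* $a$ if the input value $-a$, together with these guesses, violates it.

The signs of a clause are uniform among the $2^k-2$ patterns that the true bits satisfy. Hence the number of correct votes is Poisson with mean at least $\gamma(1-\theta_*)\ge0.9\gamma$. A wrong vote requires a wrong guess, so the number of wrong votes is Poisson with mean at most $\gamma\theta_*$. Chernoff bounds give
$$\mathbb P(\text{correct votes}<\gamma/2)\le e^{-\gamma/12},\qquad\mathbb P(\text{wrong votes}\ge\gamma/2)\le(2e\theta_*)^{\gamma/2}\le e^{-\gamma^2/300}.$$

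If exactly one value has at least $\gamma/2$ votes, guess it. Otherwise guess from $W_{(j)}$. By (5) and $k\le e^{\gamma^2/400}$,
$$\theta_{j+1}\le2ke^{-\gamma^2/300}+4\gamma e^{-\gamma/12}\le\theta_*/4.$$

Now let $j$ be the last index with $\theta_j>\theta_*/2$. Whether or not $\theta_j\le\theta_*$, we have $\theta_{j+1}\le\theta_*/2$ and $\theta_j-\theta_{j+1}\ge\theta_*/4$. By (4), this step contributes at least $\gamma\theta_*^2/(320k)$. This exceeds $2/k^2$ for large $k$, since $\theta_*^2\ge k^{-1/25}$. All other terms are nonnegative by (4). $\square$

### A.3 Proof of Theorem 5.1

**Part 1. The gap is bounded by a sum of variances.** Let $q_j$ be the update kernel and $p_j$ the forward kernel. The weight $w_j$ is the ratio of the sums of $\pi_j$ and $\pi_{j-1}$ over the variables in $U_j$. Therefore
$$\pi_{j-1}(x)\,q_j(x,x')\,w_j(x)=\pi_j(x')\,p_j(x',x).$$
Multiplying over $j$ gives an identity between path laws:
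$$\bar w\,q=Z\,p.\tag{6}$$

Let $\mathbb Q$ be the joint law of $G\sim\mathbb P$ and a run of the algorithm, and put $\bar w_j=w_1\cdots w_j$. The region $U_j$ does not depend on $\psi_j$, and $\mathbb E\psi_j\equiv1$. So $(\bar w_j)$ is a $\mathbb Q$-martingale. Using (6) and $w\log w\le(w-1)+(w-1)^2$,
$$\mathbb E^*\mathrm{gap}+\mathbb E^*\log Z=\mathbb E_{\mathbb Q}[\bar w\log\bar w]\le\sum_{j=1}^Ma_j,\qquad a_j=\mathbb E_{\mathbb Q}\big[\bar w_{j-1}(w_j-1)^2\big].\tag{7}$$
Both terms on the left are KL divergences.

By (6) for the first $j-1$ steps, $a_j$ is the mean of $(w_j-1)^2$ when the first $j-1$ constraints are planted at $x^{j-1}$ and constraint $j$ is independent of them.

**Part 2. Only the shape of the forest matters.** Averaging over $\psi_j$ turns $(w_j-1)^2$ into $\sum_{|I|\ge2}c_{|I|}\prod_{i\in I}m_i^2$.

Condition on the tuples and write $x=x^{j-1}$. By symmetry, the functions $\sigma\mapsto\psi_l(\sigma\odot x_{e_l})$ for $l<j$ are i.i.d. and independent of $x$. Up to sign, $m_i$ is the root mean of tree $i$ with these functions and with all pins set to $+1$.

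Hence the $m_i^2$ are independent. They have the same laws as in a planted forest in which every node carries its own independent bit. In that forest, $m_i$ is the posterior mean of the root given the $\psi$'s and the pinned bits.

For a forest $F$ with pinned set $S$, let $\chi_i(F,S)$ be the second moment of this posterior mean, and define
$$h(F,S)=\sum_{|I|\ge2}c_{|I|}\prod_{i\in I}\chi_i(F,S).$$
Then $a_j$ is the expectation of $h$ over the explored forest. The function $h$ is bounded. By Jensen's inequality, it increases when pins or subtrees are added.

**Part 3. An ideal forest.** Fix $\alpha'\in(\alpha,\alpha_{\rm rec})$, and use primes for quantities at density $\alpha'$. Let $F$ consist of $k$ independent trees of depth $R$. Each node of depth below $R$ has $\mathrm{Poisson}(k\alpha')$ child constraints. Give the nodes independent uniform labels in $[n]$.

Condition on the root labels being distinct, which at most doubles any nonnegative expectation. We claim that the explored forest can be coupled to be a labelled subforest of $F$ for as long as only $o(n)$ nodes have been opened.

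Suppose $u=o(n)$ nodes have been opened. The unused constraints are independent and uniform among tuples that avoid the opened variables. The number containing the next variable is therefore dominated by $\mathrm{Bin}(M,k/(n-u))$, and hence by $\mathrm{Poisson}(k\alpha+o(1))$.

At the corresponding node of $F$, discard the child constraints that repeat a label, or that use the node's own label or an opened one. This leaves $\mathrm{Poisson}(k\alpha'-o(1))$ constraints with the correct label law. Discarding further constraints at random gives the coupling.

Let $K$ be the set of nodes of $F$, at depths $r<R$, that share a label with another node of depth at most $r+1$. Every pinned node of the exploration lies in $K$ or at depth $R$. From now on, depth $R$ is always pinned. Whenever the coupling succeeds, the value of $h$ on the explored forest is at most $h(F,K)$.

For fixed $R$, with probability $1-o(1)$ the coupling succeeds and $K$ is empty. So $a_j\le C\chi(\mathsf C'^R\top)^2+o(1)$, uniformly in $j$ and with $C$ independent of $R$. With (7), this proves (a).

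**Part 4. Logarithmic depth.** Assume $D\kappa^2<1$. Since $c_2\le1$, this implies $\kappa<1$. Choose $\alpha'$ close to $\alpha$, and then choose $D_1>\max(D',1)$ and $\kappa_1>\kappa'$ with $D_1\kappa_1^2<1$. Set
$$R=\Big\lceil\frac{\log n}{2\log(1/\kappa_1)}\Big\rceil.$$
Then $\kappa_1^R\le n^{-1/2}$ and $D_1^R\le D_1n^{1-c}$ for some $c>0$. Fix a sufficiently small $\delta>0$.

Let $N_r$ count the nodes of $F$ of depth at most $r+1$. The forest is dominated by a supercritical branching process of mean $D_1$ whose offspring law has all moments. Its normalized generation sizes are bounded in every $L^p$, so $\|N_r\|_p\le C_pD_1^r$. By Markov's inequality, with probability $1-O(n^{-2})$,
$$N_r\le n^\delta D_1^r\quad\text{for all }r\le R.\tag{8}$$
On this event $F$ has $o(n)$ nodes, so the coupling succeeds. Put
$$\rho_r=n^{-1/2}+n^{\delta-1}D_1^r,\qquad\varepsilon_r=\begin{cases}\rho_r&\text{if }D_1^r\le n^{1/4},\\ n^{3\delta}\rho_r&\text{otherwise.}\end{cases}$$
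For small $\delta$ we have $\max_{r<R}\varepsilon_r\to0$. In the first case, (8) also gives $N_r\rho_r\le n^{-\delta}$.

Let $S$ contain each node of depth $r<R$ independently with probability $\varepsilon_r$. Applying Lem. A.2 to each shape that satisfies (8),
$$a_j\le C\,\mathbb Eh(F,S)+O(n^{-2})=C\sum_{s\ge2}\binom ksc_s\,z_0^s+O(n^{-2}).\tag{9}$$
Here $z_r$ is the second moment of the posterior mean of a depth-$r$ node, given the functions and pinned bits in its subtree of $(F,S)$. The equality holds because the $k$ pinned trees are now independent.

**Part 5. Decay of information.** By Lem. A.1, there is $\chi_*>0$ such that $\chi(\mathsf C'\nu)\le\kappa_1\chi(\nu)$ whenever $\chi(\nu)\le\chi_*$. Since $\alpha'<\alpha_{\rm rec}$, there is a fixed $\ell$ with $\chi(\mathsf C'^\ell\top)\le\chi_*/2$.

For $r\le R-\ell$, reveal all the bits $\ell$ generations below the node. The generations before that contain a point of $S$ with probability $o(1)$, so $z_r\le\chi_*$. Therefore $z_r\le\varepsilon_r+\kappa_1z_{r+1}$ for $r<R-\ell$, and
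$$z_0\le\kappa_1^{R-\ell}+\sum_{r<R}\kappa_1^r\varepsilon_r.$$

The first term, and the depths with $D_1^r\le n^{1/4}$, contribute $O(n^{-1/2})$. At the other depths, $\kappa_1^r\le n^{-c'}$ for some $c'>0$ independent of $\delta$, and $(\kappa_1D_1)^r\le1+D_1n^{1/2-c}$. These depths contribute at most
$$R\,n^{3\delta-c'-1/2}+R\,n^{4\delta-1}\big(1+D_1n^{1/2-c}\big)=o(n^{-1/2}).$$
Thus $z_0=O(n^{-1/2})$. By (9), $a_j=O(1/n)$ uniformly in $j$, and $a_j=O(n^{-3/2})$ if $c_2=0$. With (7), this proves (b).

**Part 6. Rejection.** Let $b(G)=p(\bar w>n)$. Since $w\log w\ge-1/e$, (7) gives $\mathbb E^*b=O(1/\log n)$.

By (6), the accepted paths of one run have measure $(Z/n)\min(1,n/\bar w)\,p$. Its mass is at least $Z(1-b)/n$, and after normalization it is within $b$ of $p$ in total variation. The sample $x^M$ has law $\mu_G$ under $p$, so
$$\mathrm{TV}(\hat\mu_G,\mu_G)\le b+e^{-nZ(1-b)}.$$
Finally, $\mathbb P^*(Z<n^{-1/2})\le n^{-1/2}$ and $\mathbb P^*(b>1/2)\le2\mathbb E^*b$. Each run costs $O(n^2)$ operations. This proves (c). $\square$

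### A.4 Proof of Corollary 5.2

(a) Thm. 5.1(c) applies by (2). To pass from $\mathbb P^*$ to $\mathbb P$, we use the following result of Coja-Oghlan, Kapetanopoulos and Müller (2020). Consider random $k$-NAE-SAT with $M'\sim\mathrm{Poisson}(\alpha'n)$ clauses, where $\alpha'$ is below the condensation threshold $\alpha_{\rm cond}=(1+o_k(1))2^{k-1}\log2$. Then the number of solutions, divided by $2^n(1-2^{1-k})^{M'}$, converges in law to an almost surely positive limit.

Call this ratio $Z'$. For large $k$ we may take $\alpha<\alpha'<\alpha_{\rm cond}$, and we draw both instances from one sequence of clauses. With probability $1-o(1)$ we have $M'\ge M$, and then $\mathbb E[Z'\mid G,M']=Z$. Markov's inequality gives
$$\mathbb P(Z<\eta^2)\le\mathbb P(Z'<\eta)+\eta+o(1).$$
Also $\mathbb E\,\mathrm{TV}\le\mathbb P(Z<\eta^2)+\eta^{-2}\,\mathbb E^*\mathrm{TV}$. Let $n\to\infty$ and then $\eta\to0$.

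(b) Here $c_2=0$, so Thm. 5.1(b) applies at every $\alpha<\alpha_{\rm rec}$. By (7) and Pinsker's inequality, $\bar w\,\mathbb Q$ and $\mathbb Q$ are within $O(n^{-1/4})$ in total variation. The same then holds for their marginals on $(G,x^M)$ and on $G$. The triangle inequality gives the claim. $\square$

### A.5 Lemmas

The first lemma shows that weak information is governed by $\kappa$ alone.

**Lemma A.1.** Let $\chi=\chi(\nu)$, and put
$$u=\sum_{s\ge2}\binom{k-1}sc_s\chi^s,\qquad v=\sum_{s\ge2}\binom{k-1}{s-1}c_s\chi^{s-1}.$$
The two output laws of $\mathsf C\nu$ are within $(e^{d(u+v)}-1)^{1/2}$ in total variation. Moreover, for every $\kappa_1>\kappa$ there is $\chi_*>0$ such that $\chi\le\chi_*$ implies $\chi(\mathsf C\nu)\le\kappa_1\chi$.

*Proof.* Take expectations under the reference law in which the $\psi$'s are independent of everything else. Given input $a$, the likelihood ratio $\Lambda_a$ is the product of $\psi(a,m_2,\dots,m_k)$ over the constraints. Orthogonality of the coefficients and the Poisson generating function give $\mathbb E\Lambda_a=1$ and $\mathbb E\Lambda_a\Lambda_b=e^{d(u+abv)}$.

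Put $X=(\Lambda_++\Lambda_-)/2$ and $Y=(\Lambda_+-\Lambda_-)/2$. Then
$$\mathbb EX^2=e^{du}\cosh(dv)=1+O(\chi^2),\qquad\mathbb EY^2=e^{du}\sinh(dv)=\kappa\chi+O(\chi^2).$$
The total variation distance is $\mathbb E|Y|$, and $\mathbb EY^2\le e^{d(u+v)}-1$. This gives the first claim.

Since $|Y|\le X$, Chebyshev's inequality gives, for any $\eta\in(0,1)$,
$$\chi(\mathsf C\nu)=\mathbb E[Y^2/X]\le\frac{\mathbb EY^2}{1-\eta}+\mathbb P(X<1-\eta)\le\frac{\kappa\chi}{1-\eta}+C_\eta\chi^2.$$
Choose $\eta$ small and then $\chi_*$ small. $\square$

The second lemma replaces the dependent meetings of lineages by independent pins.

**Lemma A.2.** Consider levels $0,\dots,R$ with $R=O(\log n)$, where level $r$ has $n_r$ nodes. Give the nodes independent uniform labels in $[n]$. Let $K$ be the set of nodes, at levels $r<R$, that share a label with another node of level at most $r+1$.

Fix $\delta>0$ and numbers $\rho_r\ge n^{-1/2}+(n_0+\dots+n_{r+1})/n$. Call level $r<R$ *heavy* if $n_r\rho_r>n^{-\delta}$, and *light* otherwise. Let $S$ contain each node of level $r<R$ independently with probability $\varepsilon_r\in[\rho_r,1]$, where $\varepsilon_r\ge n^{3\delta}\rho_r$ on heavy levels. Then every increasing set function $h$ with values in $[0,1]$ satisfies
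$$\mathbb Eh(K)\le C_\delta\,\mathbb Eh(S)+O(n^{-2}).$$

*Proof.* Let $L=\lceil3/\delta\rceil$. For a set $A$ of nodes, write $\rho^A=\prod_{v\in A}\rho_{\mathrm{level}(v)}$. We first show that
$$\mathbb P(A\subseteq K)\le C_L\,\rho^A\qquad\text{whenever }|A|\le L.\tag{10}$$
Condition on the labels outside $A$, and partition $A$ by equal labels. A prescribed block of size $b\ge2$ has equal labels with probability $n^{1-b}\le n^{-b/2}$. A singleton at level $r$ must match one of at most $n_0+\dots+n_{r+1}$ fixed labels. These events are independent across blocks. Summing over partitions gives (10).

By (10), $K$ has $L$ or more light nodes with probability at most $C_L(Rn^{-\delta})^L=O(n^{-2})$.

On a heavy level, let $s_r=L+n^\delta n_r\rho_r$. Markov's inequality for the $L$th factorial moment shows that $K$ has more than $s_r$ nodes there with probability at most $C_Ln^{-\delta L}$. The number of nodes of $S$ on that level is binomial with mean at least $n^{3\delta}n_r\rho_r\ge n^{2\delta}$. So it exceeds $s_r$ except with probability $e^{-n^\delta}$.

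The law of $K$ is invariant under separate permutations of the levels. Given the light part of $K$ and the sizes of its heavy parts, those heavy parts are therefore independent uniform subsets. When their sizes are at most $s_r$, they can be coupled to lie inside $S_{\rm heavy}$, except with probability $Re^{-n^\delta}$. By monotonicity and (10),
$$\mathbb Eh(K)\le C_L\sum_{A\text{ light},\,|A|<L}\rho^A\,\mathbb Eh(A\cup S_{\rm heavy})+O(n^{-2}).$$

Let $S'$ contain each light node independently with probability $\rho_r$. Then $\mathbb P(S'=A)\ge\rho^A(1-Rn^{-\delta})\ge\rho^A/2$. The sum is therefore at most $2\,\mathbb Eh(S'\cup S_{\rm heavy})$, which is at most $2\,\mathbb Eh(S)$ because $\rho_r\le\varepsilon_r$. $\square$
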